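# Finite Termination for the Last Iterate of Stochastic Gradient Descent Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when stochastic gradient descent (SGD) and stochastic heavy ball (SHB), with step size $at^{-p}$ and convex losses with $\gamma$-Hölder gradient, satisfy $F(w_t)=F_*$ for all large $t$. Suppose that the solution set has an interior and that $F$ grows like the $m$-th power of the distance to it. If the noise at the solutions is non-degenerate, the sharp condition for almost sure termination in the range $p\in(\frac12,1)$ is $p\le m/(2m-2)$. For interpolating losses such as the hinge loss to the power $1+\gamma<2$, it is $p\le(1-\gamma)/(m-1-\gamma)$. Above the threshold, a run that does not terminate has error $\Theta(t^{-m(1-p)/(m-2)})$. In the noisy case we also bound the tail of the hitting time, and show that for solution sets of any dimension the limit lies in the relative interior when $p\le m/(2m-2)$.

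**Keywords.** stochastic gradient descent, stochastic heavy ball, finite termination, Hölder gradient, hitting time

## 1. Introduction

We ask whether SGD and SHB can attain the minimum of a convex cost function exactly, after finitely many steps. The schemes are

$$w_{t+1}-w_t=-\alpha_t\nabla\ell(Z_t,w_t)+\beta(w_t-w_{t-1}),\qquad \alpha_t=at^{-p},\qquad t\ge1. \tag{1.1}$$

Here $a>0$, $p\in(0,1)$, $\beta\in[0,1)$, the points $w_0,w_1\in\mathbb R^d$ are deterministic, and the $Z_t$ are independent copies of $Z$. The cost is $F(w)=\mathbb E\,\ell(Z,w)$, with minimum $F_*$. SGD is the case $\beta=0$.

The almost sure theory of the last iterate concerns polynomial rates. Lei, Shi and Guo [7] treated SGD with Hölder gradients. For Lipschitz gradients, Liu and Yuan [8] obtained $t^{-1/3+\epsilon}$ with constant momentum, and Sebbouh, Gower and Defazio [14] obtained $t^{-1/2+\epsilon}$ with increasing momentum. Ou, Paudice and Wang [10] showed that $1/3$ is the optimal worst-case exponent for SGD. Faster polynomial rates hold under gradient domination [15].

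Hudiani [4] studied SHB with Hölder gradients and stated the last-iterate rate for the stopped process $F(w_{\tau\wedge t})-F_*$, where

$$\tau=\inf\{t\ge1:F(w_t)=F_*\}.$$

That bound is trivial on $\{\tau<\infty\}$. It is therefore natural to ask how likely this event is, and what happens after time $\tau$.

Two other lines of work are close to this question. The first studies one-dimensional stochastic approximation near a degenerate equilibrium. Pemantle [11] compared the distance to the equilibrium with the remaining variance of the noise, an idea we use below. For bounded noise and drift of order $|x|^{m-1}$, Karatapanis [5, Theorems 1.3 and 1.4] found the threshold $m/(2m-2)$. Those discrete-time theorems exclude the case of equality.

The second concerns finite methods for convex feasibility. The perceptron [9] uses a non-differentiable loss. Polyak [12] and Kolobov, Reich and Zalas [6] lengthen each correction by an explicit over-relaxation. In both cases the correction does not vanish with the constraint violation, whereas the gradient of a differentiable loss does.

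### 1.1. Contribution

First, for non-degenerate noise we prove that $m/(2m-2)$ is the termination threshold in every dimension, for every constant momentum, and with no regularity of the boundary of the solution set. The critical exponent is included, and the noise may be unbounded.

Second, under interpolation we find a different threshold, which depends on $\gamma$. To our knowledge it is new even in dimension one. One consequence is that unmodified SGD and SHB reach zero loss in finite time on finite separable data, for every power of the hinge loss strictly between $1$ and $2$.

Third, we identify the exact rate above both thresholds, and bound the tail of $\tau$ below the first.

| Algorithm | Setting | Conclusion |
|---|---|---|
| SGD [8, 10] | Convex, Lipschitz gradient | Optimal worst-case exponent $1/3$ |
| SHB [4] | Convex, Hölder gradient | Polynomial rate up to time $\tau$ |
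| Stochastic approximation [5] | $d=1$, bounded noise | Threshold $\frac m{2m-2}$, equality excluded |
| Over-relaxed projections [6, 12] | Convex feasibility | Finite termination |
| SGD, SHB (this paper) | Non-degenerate noise | Termination for $p\le\frac m{2m-2}$, sharp |
| SGD, SHB (this paper) | Interpolation, $\gamma<1$ | Termination for $p\le\frac{1-\gamma}{m-1-\gamma}$, sharp |

*Table 1. Comparison with earlier work. The last two rows use Assumptions 2.1–2.3.*

## 2. Mathematical Model and Main Results

### 2.1. Notation and Assumptions

| Symbol | Description |
|---|---|
| $S$, $\operatorname{ri}S$, $N(y)$ | The set $\arg\min F$, its relative interior, and its normal cone at $y$ |
| $D(w)$, $D_t$ | $\operatorname{dist}(w,S)$ and $D(w_t)$ |
| $\Pi_T$ | Projection onto a closed convex set $T$ |
| $g_t$ | $\nabla\ell(Z_t,w_t)$ |
| $\pi(w)$ | $\mathbb P(\nabla\ell(Z,w)\ne0)$ |
| $\mathbb E_t$, $\mathbb P_t$ | Conditioning on $\mathcal F_t=\sigma(Z_1,\dots,Z_{t-1})$ |
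| $\lesssim$, $\asymp$ | One-sided and two-sided bounds up to positive constants, which may depend on the path when a path is fixed |

*Table 2. Notation.*

We say that a run **terminates** if $F(w_t)=F_*$ for all large $t$. The iterates may continue to move inside $S$.

**Assumption 2.1.** The loss $\ell$ is jointly measurable. Each $\ell(z,\cdot):\mathbb R^d\to[0,\infty)$ is convex and differentiable, with $\|\nabla\ell(z,u)-\nabla\ell(z,w)\|\le L\|u-w\|^\gamma$ for fixed $L>0$ and $\gamma\in(0,1]$. The cost $F$ is finite, and $S$ is neither empty nor all of $\mathbb R^d$.

This assumption is in force throughout. By Lemma 3.1, $\nabla\ell(z,\cdot)$ takes a constant value $\xi(z)$ on $S$, and $\xi(Z)$ has mean zero and a finite covariance matrix $\Sigma$.

**Assumption 2.2.** There is an exponent $m$ such that, on every bounded set,

- (a) $F-F_*\gtrsim D^m$;
- (b) $F-F_*\lesssim D^m$.

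Part (a) forces $m\ge1+\gamma$. Part (b) is needed only above the threshold.

**Assumption 2.3.** The set $S$ has non-empty interior, and one of the following holds.

- **(N)** *Non-degenerate noise.* The matrix $\Sigma$ is positive definite and $p>1/2$.
- **(I)** *Interpolation.* We have $\Sigma=0$ and $\gamma<1$, and on every bounded set there is $b>0$ such that
$$\mathbb P\big(\|\nabla\ell(Z,w)\|\ge bD(w)^\gamma\big)\ge b\,\pi(w). \tag{2.1}$$

Condition (2.1) says that a fixed fraction of the non-zero gradients have the largest order that the Hölder exponent allows. Corollary 2.7 gives examples. We set

$$p_*=\frac m{2m-2}\ \text{ in case (N)},\qquad p_*=\frac{1-\gamma}{m-1-\gamma}\in(0,\infty]\ \text{ in case (I)}.$$

In both cases $w_t$ converges almost surely to a point $w_\infty\in S$ (Lemma 3.3).

### 2.2. Almost Sure Termination

**Theorem 2.4.** *Let Assumptions 2.2(a) and 2.3 hold.*

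1. *If $p\le p_*$, the run terminates almost surely.*
2. *If $p>p_*$ and Assumption 2.2(b) holds, then almost surely the run terminates or*
$$F(w_t)-F_*=\Theta\big(t^{-m(1-p)/(m-2)}\big).$$
3. *If $p>p_*$, Assumption 2.2(b) holds and $w_0=w_1\notin S$, then $\mathbb P(\tau=\infty)\to1$ as $a\downarrow0$.*

*In case (I) with $\beta>0$, claims 1 and 2 are asserted for Lebesgue-almost every $(w_0,w_1)$. For every pair, they hold with termination replaced by $\|w_t-w_\infty\|=O(\beta^t)$.*

Claim 1 in case (N) is a special case of the next result, which allows any $S$ and any $\Sigma$.

**Theorem 2.5.** *Let Assumption 2.2(a) hold and let $1/2<p\le m/(2m-2)$. Almost surely, either $w_\infty\in\operatorname{ri}S$ or $N(w_\infty)$ contains a non-zero vector of $\ker\Sigma$.*

The following obstructions explain the interior condition, and the restriction $\gamma<1$ in case (I).

**Proposition 2.6.**

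1. *If $\beta>0$ and $S$ has empty interior, then $\tau=\infty$ almost surely for almost every $(w_0,w_1)$.*
2. *If $\gamma=1$, $\Sigma=0$, $w_0=w_1\notin S$ and $aL<(1-\sqrt\beta)^2$, then $\tau=\infty$ almost surely.*

For hinge losses we can remove the exceptional initial pairs. Below, $Z$ is a feature vector multiplied by its label.

**Corollary 2.7.** *Let $\ell(z,w)=(1-\langle z,w\rangle)_+^{1+\gamma}$ with $\gamma\in(0,1)$.*

1. *Suppose that $Z$ takes finitely many values and that $\langle Z,w\rangle>0$ almost surely for some $w$. Then the run terminates almost surely, for all $a,p,\beta,w_0,w_1$.*
2. *Suppose that $Z$ is uniform on a closed ball not containing the origin. Then all three claims of Theorem 2.4 hold for every $\beta$ and every $w_0=w_1\notin S$, with*
$$m=1+\gamma+\frac{d+1}2,\qquad p_*=\frac{2(1-\gamma)}{d+1}.$$

**Remark 2.8.** For an example of case (N), let $\ell(z,w)=\sum_i\psi(w_i-z_i)$, where $\psi$ is the Huber function with $\psi'(u)=\max(-1,\min(u,1))$. Let the coordinates of $Z$ be independent and uniform on $[-3,-2]\cup[2,3]$. Then $S=[-1,1]^d$, $\Sigma=I$, and $F-F_*=\frac1{12}\sum_i(|w_i|-1)_+^3$ near $S$. Hence $p_*=3/4$.

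At $p=2/3$ the general theory gives the rate $t^{-1/3+\epsilon}$, while the error is in fact eventually zero. The noise is responsible for this. By Proposition 2.6(2), the same scheme with exact gradients and small $a$, started at rest outside $S$, never reaches $S$.

### 2.3. Hitting Time with High Probability

Below the threshold, the iterates fluctuate at distance about $\alpha_t^{1/m}$ from $S$. The noise covers this distance in about $\alpha_t^{-1/p_*}$ steps. Counting windows of this length leads to the following bound.

**Theorem 2.9.** *Assume case (N), Assumption 2.2(a) with $m\ge2$, and $p<p_*$. For every $B>0$ there are $c,C>0$ such that*

$$\mathbb P\Big(\tau>t,\ \max_{1\le s\le t}\|w_s\|\le B\Big)\le C\exp\big(-c\,t^{1-p/p_*}\big)\qquad\text{for all }t\ge1.$$

**Remark 2.10.** By Lemma 3.3, the probability of ever leaving the ball of radius $B$ is $O(B^{-2})$. We do not prove a matching lower bound on the tail of $\tau$.

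## 3. Almost Sure Termination

### 3.1. Approach to the Solution Set

We use the standard change of variables for SHB [2, 8]. Put

$$k=\frac\beta{1-\beta},\qquad \eta_t=\frac{\alpha_t}{1-\beta},\qquad v_t=w_t-w_{t-1},\qquad x_t=w_t+kv_t.$$

Then $x_{t+1}=x_t-\eta_tg_t$ and $v_{t+1}=\beta v_t-\alpha_tg_t$. By the second recursion, any $O$ or $o$ bound on $\alpha_t\|g_t\|$ by a power of $t$ also holds for $\|v_t\|$.

**Lemma 3.1.** *After a null set of values of $z$ is removed, $\nabla\ell(z,\cdot)$ equals a constant $\xi(z)$ on $S$, with $\mathbb E\xi(Z)=0$ and $\mathbb E\|\xi(Z)\|^2<\infty$. For all $w\in\mathbb R^d$ and $y\in S$,*

$$\|\nabla\ell(z,w)-\xi(z)\|\le LD(w)^\gamma,\qquad \langle\nabla\ell(z,w)-\xi(z),w-y\rangle\ge0. \tag{3.1}$$

*In case (I), on bounded subsets of the complement of $S$,*

$$F-F_*\asymp\pi D^{1+\gamma},\qquad \mathbb E\|\nabla\ell(Z,\cdot)\|^2\lesssim D^{\gamma-1}(F-F_*). \tag{3.2}$$

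*Proof.* By Fact B.1, $\nabla\ell(Z,w)$ has a finite moment of order $1+1/\gamma\ge2$. Dominated convergence gives $\nabla F=\mathbb E\nabla\ell(Z,\cdot)$.

For $x,y\in S$, the non-negative variable $\ell(Z,y)-\ell(Z,x)-\langle\nabla\ell(Z,x),y-x\rangle$ has mean zero. So almost surely $y$ minimizes $\ell(Z,\cdot)-\langle\nabla\ell(Z,x),\cdot\rangle$, and $\nabla\ell(Z,y)=\nabla\ell(Z,x)$. Applying this on a countable dense subset of $S$ defines $\xi$. The inequalities (3.1) follow from Hölder continuity and monotonicity of the gradient.

If $\Sigma=0$, every point of $S$ minimizes $\ell(z,\cdot)$. Fact B.1 then gives

$$\|\nabla\ell(z,w)\|^{1+1/\gamma}\lesssim\ell(z,w)-\min\ell(z,\cdot)\le LD(w)^{1+\gamma}\,\mathbf 1\{\nabla\ell(z,w)\ne0\}.$$

Taking expectations and using (2.1) proves the first part of (3.2). The second follows from $\mathbb E\|\nabla\ell\|^2\le L^2\pi D^{2\gamma}$. ∎

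**Lemma 3.2.** *For a non-empty closed convex set $T\subset S$, define*

$$U_t^T=\operatorname{dist}(x_t,T)^2+(1+k)^2\|v_t\|^2,\qquad u_t=w_t-\Pi_Tx_t.$$

*Then $U_t^T\asymp\operatorname{dist}(w_t,T)^2+\|v_t\|^2$, $\|u_t\|\le2(U_t^T)^{1/2}$, $\mathbb E_t\langle g_t,u_t\rangle\ge F(w_t)-F_*$, and*

$$U_{t+1}^T\le U_t^T-\|v_t\|^2-2\eta_t\langle g_t,u_t\rangle+2(1+k)\eta_t^2\|g_t\|^2. \tag{3.3}$$

*Proof.* The first two claims follow from the triangle inequality, and the third from convexity. Expanding $\|x_{t+1}-\Pi_Tx_t\|^2$ and using $2\eta_t|\langle g_t,v_t\rangle|\le\|v_t\|^2+\eta_t^2\|g_t\|^2$ gives

$$\operatorname{dist}(x_{t+1},T)^2\le\operatorname{dist}(x_t,T)^2-2\eta_t\langle g_t,u_t\rangle+k\|v_t\|^2+(1+k)\eta_t^2\|g_t\|^2.$$

By convexity, $\|v_{t+1}\|^2\le\beta\|v_t\|^2+(1-\beta)\eta_t^2\|g_t\|^2$. Multiply this by $(1+k)^2=(1-\beta)^{-2}$ and add. ∎

**Lemma 3.3.**

1. *If $p>1/2$, then almost surely $w_t\to w_\infty\in S$ and $\|v_t\|=o(t^{1/2-p})$. Also $\mathbb P(\sup_t\|w_t\|>B)\lesssim B^{-2}$, uniformly for bounded $a$.*
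2. *In case (I), the iterates stay in a deterministic ball, which can be taken the same for all small $a$. Almost surely $\sum_t\eta_t\|g_t\|<\infty$ and $w_t\to w_\infty\in S$.*

*Proof.* **Claim 1.** Take $T=\{y\}$ with $y\in S$. By (3.1) and (3.3),

$$\mathbb E_t(1+U_{t+1}^T)\le(1+C\eta_t^2)(1+U_t^T)-\|v_t\|^2-2\eta_t(F(w_t)-F_*).$$

The maximal inequality for non-negative supermartingales gives the probability bound. By Fact B.2, $v_t\to0$, $\liminf F(w_t)=F_*$, and $\|w_t-y\|$ converges. The last statement holds simultaneously on a countable dense subset of $S$, and hence on $S$. Some cluster point lies in $S$, so $w_t$ converges to it. Finally, $\|\xi(Z_t)\|=o(\sqrt t)$ by Borel–Cantelli, so $\alpha_t\|g_t\|=o(t^{1/2-p})$.

**Claim 2.** We use an interior ball, as in [6, 12]. Let $\bar B(y_0,r_0)\subset S$. When $g_t\ne0$, apply convexity at $y_0+r_0g_t/\|g_t\|$ and Fact B.1 to get

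$$\langle g_t,w_t-y_0\rangle\ge r_0\|g_t\|+c\|g_t\|^{1+1/\gamma}\gtrsim\|g_t\|+\|g_t\|^2.$$

With $T=\{y_0\}$, (3.3) gives $U_{t+1}^T\le U_t^T-\eta_t\langle g_t,w_t-y_0\rangle$ once $\eta_t$ is below a constant. The finitely many earlier iterates are bounded deterministically by (3.1). This proves boundedness and summability, so $w_t$ converges. Taking expectations gives $\sum_t\eta_t\mathbb E(F(w_t)-F_*)<\infty$, so the limit lies in $S$. ∎

The relevant length scale is $\rho_t=t^{-\theta_0}$, where $\theta_0=p-\frac12$ in case (N) and $\theta_0=p/(1-\gamma)$ in case (I). The first is the order of the standard deviation of all future noise. The second is the distance at which a single step can overshoot, since $\eta_t\rho_t^\gamma\asymp\rho_t$. In both cases,

$$p\le p_*\iff(m-2)\theta_0\le1-p. \tag{3.4}$$

**Proposition 3.4.** *Let Assumption 2.2(a) hold and let $p\le p_*$. Assume either case (I), or only that $p>1/2$, with $p_*$ and $\theta_0$ as in case (N). Then $\liminf D_t/\rho_t<\infty$ almost surely.*

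*Proof.* Consider a bounded path with $D_t/\rho_t\to\infty$. On it,

$$\eta_t\mathbb E_t\|g_t\|^2=o\big(F(w_t)-F_*\big). \tag{3.5}$$

In case (I) this follows from (3.2). In the other case it follows from $\eta_t\lesssim\rho_t^m=o(D_t^m)$. Also $t\eta_tD_t^{m-2}\to\infty$, by (3.4) if $m>2$ and by $p<1$ if $m\le2$. For large $t$, (3.3) therefore gives

$$\mathbb E_tU_{t+1}^S\le U_t^S-\|v_t\|^2-\eta_t(F(w_t)-F_*)\le(1-3\theta_0/t)U_t^S.$$

So $V_t=U_t^S/\rho_t^2$ eventually satisfies $\mathbb E_tV_{t+1}\le V_t$. By Fact B.2, $V_t$ is bounded on almost every such path. Since $V_t\gtrsim D_t^2/\rho_t^2\to\infty$, these paths form a null set. ∎

### 3.2. Non-degenerate Noise

In this subsection $S$ may have empty interior. Fix $y_0\in\operatorname{ri}S$ and $r_0>0$ with $\bar B(y_0,r_0)\cap\operatorname{aff}S\subset S$. For $0<r<r_0$, define

$$S(r)=y_0+(1-r/r_0)(S-y_0)\subset S.$$

By convexity, every point of $\operatorname{aff}S$ at distance less than $r$ from $S(r)$ lies in $\operatorname{ri}S$. The normal cones of $S(r)$ and $S$ agree at corresponding points.

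The next lemma shows that the noise pushes the iterates inward with probability bounded below. Its proof adapts Hopf's exponential barrier for elliptic equations.

**Lemma 3.5.** *Let $Q$ be an open ball such that $\langle\mathbf n,\Sigma\mathbf n\rangle\gtrsim\|\mathbf n\|^2$ uniformly over $\mathbf n\in N(y)$ and $y\in S\cap Q$. Let $Q_0\subset Q$ be compact and let $K,H\ge1$. There are $\varepsilon_0,\delta>0$ with the following property.*

*Let $n$ be an integer with $1/\varepsilon_0\le n\le t$ and $R:=\eta_t\sqrt n\le\varepsilon_0$, and put $T=S(HR)$. On the event $\{w_t\in Q_0,\ U_t^S\le KR^2\}$,*

$$\mathbb P_t\big(U_s^T<R^2\text{ for some }s\in[t,t+n]\big)\ge\delta.$$

*Proof.* Put $Y_s=U_s^T/R^2$. Since $\operatorname{dist}(y,T)\le HR\|y-y_0\|/r_0$ for $y\in S$, we have $Y_t\le K'$ for a constant $K'$. Fix a compact neighbourhood $Q_1\subset Q$ of $Q_0$. Let $\sigma$ be the first $s\ge t$ at which $Y_s<1$, $Y_s>K'+1$, $w_s\notin Q_1$ or $s=t+n$.

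Applying (3.3) to the singleton $\{y\}$, where $y=\Pi_Sx_t$, gives $\mathbb E_tU_\sigma^{\{y\}}\lesssim R^2$. By Markov's inequality, $\mathbb P_t(w_\sigma\notin Q_1)\lesssim R^2$.

For $t\le s<\sigma$, write $h=\eta_s/R$, $\hat u=(w_s-\Pi_Tx_s)/R$, $\hat v=v_s/R$ and $\xi=\xi(Z_s)$. Then $1/(4n)\le h^2\le1/n$, and $\hat u$ is bounded. By (3.1) and (3.3),

$$Y_s-Y_{s+1}\ge\|\hat v\|^2+W,\qquad W=2h\langle\xi,\hat u\rangle-Ch^2(1+\|\xi\|^2).$$

The vector $\hat u+k\hat v=(x_s-\Pi_Tx_s)/R$ is normal to $S$ at a point within $O(R)$ of $w_s$. That point lies in $Q$ if $\varepsilon_0$ is small. Since $Y_s=\|\hat u+k\hat v\|^2+(1+k)^2\|\hat v\|^2\ge1$, there is a constant $c_0>0$ with

$$\langle\hat u,\Sigma\hat u\rangle+\|\hat v\|^2\ge c_0. \tag{3.6}$$

Fix $q\ge1$. Along any sequence with $h\to0$ and $\hat u\to u$, the non-negative variable $h^{-2}(e^{qW}-1-qW)$ tends to $2q^2\langle\xi,u\rangle^2$. Fatou's lemma and compactness therefore give, for all sufficiently small $h$,

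$$\mathbb E_se^{qW}\ge1+h^2\big(2q^2\langle\hat u,\Sigma\hat u\rangle-C'q\big)\ge\tfrac12,$$

where $C'$ does not depend on $q$. Multiplication by $e^{q\|\hat v\|^2}$ adds at least $q\|\hat v\|^2/2$, which is at least $2h^2q^2\|\hat v\|^2$ for small $h$. If $q\ge C'/c_0$, then (3.6) yields

$$\mathbb E_se^{-qY_{s+1}}\ge e^{-qY_s}\Big(1+\frac{c_0q^2}{4n}\Big).$$

Optional stopping for $e^{-qY_s}(1+c_0q^2/(4n))^{-(s-t)}$ now gives

$$e^{-qK'}\le\mathbb P_t(Y_\sigma<1)+e^{-q(K'+1)}+\Big(1+\frac{c_0q^2}{4n}\Big)^{-n}+O(R^2).$$

Choose $q$ so large that $e^{-q(K'+1)}+2e^{-c_0q^2/4}\le\frac12e^{-qK'}$, and then choose $\varepsilon_0$ small. The claim holds with $\delta=\frac14e^{-qK'}$. ∎

**Proposition 3.6.** *Let $p>1/2$ and $G=\{y\in S\setminus\operatorname{ri}S:N(y)\cap\ker\Sigma=\{0\}\}$. Almost surely on $\{w_\infty\in G\}$, we have $D_t/t^{1/2-p}\to\infty$.*

*Proof.* The map $N$ has closed graph and the unit sphere is compact. So each point of $G$ is the centre of a ball $Q$ as in Lemma 3.5. Let $Q_0$ be the concentric closed ball of half the radius. The interiors of countably many such $Q_0$ cover $G$. Fix one of them, and fix an integer $K$.

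Take $n=t$, so that $R\asymp t^{1/2-p}$ and $\sum_{j\ge t}\eta_j^2\lesssim R^2$. Let $A_t=\{w_t\in Q_0,\ U_t^S\le KR^2\}$. For large $t$, on $A_t$ the process $U^T$ falls below $R^2$ with conditional probability at least $\delta$.

From that time until $U^T$ exceeds $H^2R^2/16$, we have $D_j\le1$. During this period $U_j^T+C\sum_{i\ge j}\eta_i^2$ is a supermartingale, with $C$ independent of $H$. If $H$ was chosen large enough, the maximal inequality shows that this level is never exceeded with conditional probability at least $1/2$. In that event $\operatorname{dist}(w_\infty,T)\le HR/2$, so $w_\infty\in\operatorname{ri}S$.

Thus $\mathbb P_t(w_\infty\in\operatorname{ri}S)\ge\delta/2$ on $A_t$ for large $t$. By Fact B.3(1), only finitely many $A_t$ occur on $\{w_\infty\in G\}$. Varying $Q_0$ and $K$ gives $U_t^S/t^{1-2p}\to\infty$ on that event. The claim follows because $\|v_t\|=o(t^{1/2-p})$. ∎

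Propositions 3.4 and 3.6 together prove **Theorem 2.5**. In case (N) the limit is then an interior point of $S$, which proves **Theorem 2.4(1) in case (N)**.

### 3.3. Interpolation

Assume case (I) and put $\kappa=m-1-\gamma$, so that $p\le p_*$ is equivalent to $\kappa\theta_0\le1$. Solving the recursions for $x_t$ and $v_t$ gives, with $0^0=1$,

$$w_t-w_\infty=\sum_{s\ge1}\beta^{(t-s)_+}\eta_sg_s-k\beta^{t-1}v_1. \tag{3.7}$$

Let $\mathcal E$ be the event that $\sum_s\beta^{-s}\eta_s\|g_s\|<\infty$. For $\beta=0$ this is to mean that $g_s=0$ eventually, in which case the run terminates. For $\beta>0$, (3.7) gives $\|w_t-w_\infty\|=O(\beta^t)$ on $\mathcal E$.

Define the non-increasing sequence

$$\Lambda_t=\sum_{s\ge1}\beta^{(t-s)_+}\eta_s\|g_s\|\ \ge\ \sum_{s\ge t}\eta_s\|g_s\|.$$

The main geometric fact is that, outside $\mathcal E$, the current distance to $S$ controls the total length of all future steps.

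**Lemma 3.7.** *On almost every path outside $\mathcal E$ there is $\chi>0$ such that $\chi\Lambda_t\le D_t\le2\Lambda_t$ for all large $t$.*

*Proof.* Infinitely many $g_s$ are non-zero. By (3.1), $\langle g_s,y-w_s\rangle\le0$ for all $y\in S$. So every cluster point of $g_s/\|g_s\|$ lies in $N(w_\infty)$. Choose $\mathbf n_s\in N(w_\infty)$ with $\|\mathbf n_s\|=\|g_s\|$ and $g_s-\mathbf n_s=o(\|g_s\|)$.

Outside $\mathcal E$ we have $\beta^t=o(\Lambda_t)$. Thus any fixed number of initial terms in (3.7) is negligible, and

$$w_t=w_\infty+\bar{\mathbf n}_t+o(\Lambda_t),\qquad \bar{\mathbf n}_t=\sum_s\beta^{(t-s)_+}\eta_s\mathbf n_s\in N(w_\infty).$$

It follows that $D_t=\|\bar{\mathbf n}_t\|+o(\Lambda_t)$. If $\bar B(y_0,r_0)\subset S$, every $\mathbf n\in N(w_\infty)$ satisfies $\langle\mathbf n,w_\infty-y_0\rangle\ge r_0\|\mathbf n\|$. Hence $r_0\Lambda_t/\|w_\infty-y_0\|\le\|\bar{\mathbf n}_t\|\le\Lambda_t$. ∎

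**Proposition 3.8.** *The following hold almost surely outside $\mathcal E$.*

1. *If $p\le p_*$ and Assumption 2.2(a) holds, then $D_t/\rho_t\to\infty$.*
2. *If $p>p_*$ and Assumption 2.2(b) holds, then $\limsup D_t/\rho_t=\infty$.*

*Proof.* Outside $\mathcal E$ we have $\sum_t\pi(w_t)=\infty$, by Fact B.3(2). In claim 2, (3.2) gives $\pi(w_t)\lesssim D_t^\kappa$, and $\kappa\theta_0>1$. So $D_t=O(\rho_t)$ is impossible.

For claim 1, take $b$ in (2.1) for the deterministic ball containing the iterates. Call step $t$ *full* if $\|g_t\|\ge bD_t^\gamma>0$. When $D_t>0$, (2.1) and (3.2) give

$$\mathbb P_t(\text{step }t\text{ is full})\ge b\,\pi(w_t)\gtrsim D_t^\kappa,$$

with deterministic constants.

**Step 1: $\liminf D_t/\rho_t>0$.** At a late full step, Lemma 3.7 gives $b\eta_tD_t^\gamma\le\Lambda_t\le D_t/\chi$. Hence $D_t\ge\delta\rho_t$ at all late full steps, for some path-dependent rational $\delta>0$. Fact B.3(2), applied for every rational $\delta$, yields

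$$\sum_t\pi(w_t)\,\mathbf 1\{D_t<\delta\rho_t\}<\infty. \tag{3.8}$$

In particular, $\Lambda_t/\rho_t\ge\delta/2$ infinitely often.

Suppose that $\Lambda_t/\rho_t<2^{-\theta_0}\delta/2$ for arbitrarily large $t$. For such a $t$, let $s>t$ be the first time with $\Lambda_s/\rho_s\ge\delta/2$. Monotonicity of $\Lambda$ forces $s>2t$. For $j\in[s/2,s)$ we then have

$$\chi\delta\rho_s/2\le D_j<\delta\rho_j.$$

These indices contribute at least a constant times $s\rho_s^\kappa\ge1$ to (3.8). This cannot happen for arbitrarily large $s$, which proves Step 1.

**Step 2.** Fix a rational $\delta>0$ and integers $K,n$. Call step $j$ *marked* if it is full or if $D_j<\delta\rho_j$. Its conditional probability of being marked is at least $c/j$, for a deterministic $c>0$.

Split $[t,2t]$ into $n$ nearly equal blocks. Given the past, each block contains a marked step with probability bounded below, uniformly in large $t$. By Fact B.3(3), if $D_t\le K\rho_t$ infinitely often, then almost surely infinitely many of these times are followed by $n$ marked steps in $[t,2t]$.

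On a path with $D_j\ge\delta\rho_j$ eventually, late marked steps are full. At the times just found,

$$K\rho_t/\chi\ge\Lambda_t\ge nb\,\eta_{2t}(\delta\rho_{2t})^\gamma=c'n\rho_t,$$

where $c'>0$ is independent of $n$ and $t$. This fails for large $n$. Since $\delta,K,n$ range over a countable set, Step 1 now gives claim 1. ∎

Propositions 3.4 and 3.8 show that $\mathbb P(\mathcal E)=1$ when $p\le p_*$. It remains to exclude paths that momentum carries exactly to the boundary. The next lemma needs only Assumption 2.1.

**Lemma 3.9.** *Let $\beta>0$. For fixed samples, the map $(w_0,w_1)\mapsto(w_{t-1},w_t)$ multiplies Lebesgue measure by $\beta^{d(t-1)}$. For almost every $(w_0,w_1)$, the probability of converging to a point of $\partial S$ at rate $O(\beta^t)$ is zero.*

*Proof.* One step has the form $(x,y)\mapsto(y,\varphi(y)-\beta x)$ with $\varphi$ continuous. This is a homeomorphism, and it multiplies measure by $\beta^d$ by Fubini's theorem.

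If the stated convergence occurs, there is an integer $n$ such that, for all $t$, the pair $(w_{t-1},w_t)$ lies in

$$\{(x,y):\|y\|\le n,\ \operatorname{dist}(y,\partial S)\le n\beta^t,\ \|x-y\|\le n\beta^t\}.$$

This set has measure $o(\beta^{dt})$, because $\partial S$ is closed and null. Its preimage therefore has measure $o(1)$. So the exceptional pairs form a null set for each sample sequence, and Fubini's theorem completes the proof. ∎

Thus for almost every initial pair, $w_\infty$ is an interior point almost surely on $\mathcal E$. This proves **Theorem 2.4(1) in case (I)**.

### 3.4. Above the Threshold

Let Assumptions 2.2 and 2.3 hold, with $p>p_*$. By (3.4), $m>2$ and

$$\theta:=\frac{1-p}{m-2}<\theta_0.$$

On bounded subsets of the complement of $S$,

$$\|\nabla F\|\lesssim D^{m-1},\qquad \mathbb E\|\nabla\ell(Z,\cdot)\|^2\lesssim D^\nu, \tag{3.9}$$

where $\nu=0$ in case (N) and $\nu=m-1+\gamma$ in case (I). For the first bound, move a distance $D(w)$ in the direction of $\nabla F(w)$ and use convexity. The second follows from (3.1) and (3.2).

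Write $X_t=D(x_t)$. When $X_t>0$, let $\mathbf n_t=(x_t-\Pi_Sx_t)/X_t$. Put $\varepsilon=(1-\beta)/2$. Then $\|v_t\|\le\varepsilon X_t$ implies $X_t/2\le D_t\le3X_t/2$.

**Lemma 3.10.** *For every $B$ there is $C$, independent of $a$ and $t$, with the following property. Let $(r_s)_{s\ge t}$ be positive, non-increasing and $\mathcal F_t$-measurable. On $\{X_t\ge2r_t,\ \|v_t\|\le\varepsilon X_t\}$,*

$$\mathbb P_t\Big(\sup_s\|w_s\|\le B,\ D_s<r_s/2\text{ for some }s\ge t\Big)\le C\sum_{s\ge t}\eta_sr_s^{m-2}+Ce_t,$$

*where $e_t=\sum_{s\ge t}\eta_s^2r_s^{-2}$ in case (N) and $e_t=\sup_{s\ge t}\eta_sr_s^{\gamma-1}$ in case (I).*

*Proof.* Put $\varepsilon'=(1-\beta)\varepsilon/2\le1/4$, and call step $s$ *long* if $\eta_s\|g_s\|>\varepsilon'X_s$. A step that is not long preserves the inequality $\|v_s\|\le\varepsilon X_s$, since

$$\|v_{s+1}\|\le(\beta\varepsilon+\varepsilon')X_s\le\varepsilon(1-\varepsilon')X_s\le\varepsilon X_{s+1}.$$

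Stop when $X_s\le r_s$, when $\|w_s\|>B$, or just after a long step taken at a time $\ge t$. Before stopping, a long step has conditional probability $O(\eta_s^2r_s^{-2})$ in case (N). In case (I) we may assume that $e_t$ is below a small constant, as otherwise the claim is trivial. Then (3.1) excludes long steps, and $\eta_s^2r_s^{\nu-2}\le\eta_sr_s^{m-2}$.

Fix a smooth non-increasing function $f$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\Phi_s=f(X_s/r_s)$, except that $\Phi_s=1$ if we stop at $s$ after a long step. Thus $\Phi_t=0$.

If $X_s>4r_s$, then $\Phi_{s+1}=0$ unless the step is long. If $X_s\le4r_s$, use $r_{s+1}\le r_s$, the convexity bound $X_{s+1}\ge X_s-\eta_s\langle\mathbf n_s,g_s\rangle$, Taylor's formula for $f$, and (3.9). In both situations, before stopping,

$$\mathbb E_s\Phi_{s+1}\le\Phi_s+C\eta_sr_s^{m-2}+C\eta_s^2r_s^{\nu-2}.$$

On the event in the lemma, the process stops with $\Phi=1$. Summing proves the bound. ∎

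*Proof of Theorem 2.4(3).* Fix $\theta'\in(\theta,\theta_0)$. Apply Lemma 3.10 with $t=1$ and $r_s=\frac12D(w_1)s^{-\theta'}$. Its right side is $O(a)$. Let $a\downarrow0$ and then $B\to\infty$, using Lemma 3.3. ∎

*Proof of Theorem 2.4(2).* Let $\mathcal G$ be $\{w_\infty\in\partial S\}$ in case (N), and the complement of $\mathcal E$ in case (I). Outside $\mathcal G$ the run terminates, with the qualification stated in the theorem. It suffices to show that $D_t\asymp t^{-\theta}$ almost surely on $\mathcal G$.

**Step 1: lower bound on $D_t$.** On $\mathcal G$ there is a sequence of times along which $X_t/\rho_t\to\infty$ and $\|v_t\|=o(X_t)$. In case (N) this follows from Proposition 3.6 and Lemma 3.3. In case (I), take the times at which $M_t=D_t/\rho_t$ sets a new maximum, and use Proposition 3.8(2). At such a time $\alpha_s\|g_s\|\lesssim M_t^\gamma\rho_s$ for all $s\le t$. Hence $\|v_t\|\lesssim(1+M_t^\gamma)\rho_t=o(D_t)$.

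Fix $B$ and $\theta'\in(\theta,\theta_0)$. Let $A$ be the event that $\sup_s\|w_s\|\le B$ and $D_s<s^{-\theta'}/2$ infinitely often. Lemma 3.10 with $r_s=\min(X_t/2,s^{-\theta'})$ shows that $\mathbb P_t(A)\to0$ along the sequence above. By Fact B.3(1), $\mathbb P(A\cap\mathcal G)=0$. Therefore $D_t\ge t^{-\theta-o(1)}$ on $\mathcal G$.

**Step 2: upper bound on $D_t$.** Step 1 implies (3.5), because $m\theta<p$ in case (N) and $(1-\gamma)\theta<p$ in case (I). For $0<\theta''<\theta$, put $V_t=t^{2\theta''}U_t^S$. For large $t$, (3.3) gives

$$\mathbb E_tV_{t+1}-V_t\le(t+1)^{2\theta''}\big(CD_t^2/t-c\eta_tD_t^m\big)\lesssim t^{2\theta''-2\theta-1}.$$

The last bound holds because the bracket is positive only when $D_t\lesssim t^{-\theta}$. By Fact B.2, $V_t$ is bounded. Hence $D_t=t^{-\theta+o(1)}$.

It follows that $\|v_t\|=o(D_t)$, and so $X_t\sim D_t$. In case (N) this uses $\|v_t\|=o(\rho_t)$. In case (I) it uses $\alpha_t\|g_t\|\le t^{-p-\gamma\theta+o(1)}$.

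**Step 3: exact order.** Let $h_t=\eta_tg_t/X_t$, with $h_t=\mathbf n_t=0$ if $X_t=0$. By (3.9), $\mathbb E_t\|h_t\|^2\le t^{-2p+(2-\nu)\theta+o(1)}$. This is summable in both cases because $\theta<\theta_0$.

The function $D^2$ has Lipschitz gradient, so $X_{t+1}^2/X_t^2=1-2\langle\mathbf n_t,h_t\rangle+O(\|h_t\|^2)$. By Fact B.3(4), for large $t$,

$$\log X_{t+1}-\log X_t=-\langle\mathbf n_t,\mathbb E_th_t\rangle+\zeta_t,\qquad\text{where }\sum_t\zeta_t\text{ converges}.$$

Convexity gives $\langle\nabla F(w_t),x_t-\Pi_Sx_t\rangle\ge F(w_t)-F_*-k\|v_t\|\|\nabla F(w_t)\|$. Together with (3.9), this shows that $\langle\mathbf n_t,\mathbb E_th_t\rangle\asymp\eta_tX_t^{m-2}$, which tends to zero.

Set $\tilde X_t=X_t\exp(\sum_{s\ge t}\zeta_s)$. Then $\tilde X_t\sim X_t$ and $\tilde X_{t+1}^{2-m}-\tilde X_t^{2-m}\asymp\eta_t$. Summing gives $X_t\asymp t^{-\theta}$. ∎

## 4. Hitting Time with High Probability

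*Proof of Theorem 2.9.* Starting from a large integer $t_0$, define

$$n_j=\lceil\eta_{t_j}^{-1/p_*}\rceil,\qquad t_{j+1}=t_j+n_j,\qquad R_j=\eta_{t_j}\sqrt{n_j}\sim\eta_{t_j}^{1/m}.$$

Since $p<p_*$, we have $n_j=o(t_j)$ and $R_{j+1}/R_j\to1$. Let $I_t$ be the indicator of the event in the theorem, and put $V_j=U_{t_j}^S/R_j^2$.

For $s\in[t_j,t_{j+1})$ we have $\eta_sR_j^{m-2}\asymp1/n_j$ and $\eta_s^2\asymp R_j^2/n_j$. Using $D^m\ge R_j^{m-2}D^2-R_j^m$ in (3.3) gives

$$\mathbb E_s[I_{s+1}U_{s+1}^S]\le I_s\big((1-c/n_j)U_s^S+CR_j^2/n_j\big).$$

Iterate over the block. If $t_0$ is large, there are $\lambda<1$ and $C_1\ge1$ such that

$$\mathbb E_{t_j}[I_{t_{j+1}}V_{j+1}]\le I_{t_j}(\lambda V_j+C_1).$$

Apply Lemma 3.5 with $Q_0=\bar B(0,B)$, $K=2C_1/(1-\lambda)$ and $H=3$. The event in that lemma gives $\operatorname{dist}(w_s,S(3R_j))<2R_j$, and hence $w_s\in S$. Therefore $\mathbb E_{t_j}I_{t_{j+1}}\le(1-\delta)I_{t_j}$ on $\{V_j\le K\}$.

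With $C_2=2C_1/\delta$, we obtain

$$\mathbb E_{t_j}\big[I_{t_{j+1}}(C_2+V_{j+1})\big]\le I_{t_j}\cdot\begin{cases}(1-\delta/2)C_2+\lambda V_j,&V_j\le K,\\[2pt] C_2+\frac{1+\lambda}2V_j,&V_j>K.\end{cases}$$

Both expressions are at most $\lambda'(C_2+V_j)$ for a constant $\lambda'<1$. Thus $\mathbb EI_{t_j}\lesssim(\lambda')^j$. Blocks that start before time $t$ have length $O(t^{p/p_*})$. So for large $t$, at least $ct^{1-p/p_*}$ blocks end by time $t$. ∎

## Appendix A. Proof of Proposition 2.6 and Corollary 2.7

### A.1. Proof of Proposition 2.6

In claim 1 the convex set $S$ is null. By Lemma 3.9, for fixed samples the initial pairs with $w_t\in S$ for some $t\ge1$ form a null set. Apply Fubini's theorem.

For claim 2, suppose that $D_t>0$ and $\beta\|v_t\|\le(\sqrt\beta-\beta)D_t$, as is true for $t=1$. Then

$$\|v_{t+1}\|\le\beta\|v_t\|+aLD_t<(1-\sqrt\beta)D_t.$$

So $D_{t+1}>\sqrt\beta D_t$, and both inequalities hold at time $t+1$. ∎

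### A.2. Proof of Corollary 2.7

**Claim 1.** Let $z_j$ be the values that $Z$ takes with positive probability, and put $\phi_j(w)=1-\langle z_j,w\rangle$. The polyhedron $S=\{\max_j\phi_j\le0\}$ has an interior. Hoffman's bound [3] states that $D\lesssim\max_j(\phi_j)_+$. This gives (2.1) and $m=1+\gamma$. So $p_*=\infty$ and $\mathbb P(\mathcal E)=1$, which settles the case $\beta=0$.

Let $\beta>0$. Since $\pi$ is bounded below outside $S$, Fact B.3(2) reduces the claim to showing that $g_t=0$ eventually. Let $J$ be the set of indices that produce a non-zero gradient infinitely often, and suppose that $J\ne\emptyset$. Then $\phi_j(w_\infty)=0$ for $j\in J$. Let $P$ be the orthogonal projection onto the span of $\{z_j:j\in J\}$.

By (3.7), $\beta^{-t}(w_t-w_\infty)$ converges to a vector $u$. When $j\in J$ produces a non-zero gradient, $0<\phi_j(w_t)\lesssim\|g_t\|^{1/\gamma}=o(\beta^t)$. Hence $Pu=0$ and $\beta^{-t}Pv_t\to0$. For large $t$ it follows that

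$$Pv_t=\sum_{s\ge t}\beta^{t-1-s}\alpha_sg_s,\qquad \|Pv_t\|\asymp M_t:=\sum_{s\ge t}\beta^{t-s}\eta_s\|g_s\|.$$

The lower bound on $\|Pv_t\|$ follows by taking the inner product with $w_\infty$. Also, $P(w_t-w_\infty)=-\sum_{s>t}Pv_s$ is a non-negative combination of the $z_j$, $j\in J$. So at each late time, some $j\in J$ has $\phi_j(w_t)\le0$.

We use Fact B.3(2) twice, for each possible $J$ and each integer $C$. First, the inequality

$$\eta_t\,\phi_j(w_t)_+^\gamma\le C\|Pv_t\| \tag{A.1}$$

holds, for some $C$, at all late times at which $j\in J$ is sampled. It therefore holds for every $j\in J$ at all late times. Second, at each late time $g_t=0$ has conditional probability bounded below, and it leads to $w_{t+1}=w_t+\beta v_t$ and $v_{t+1}=\beta v_t$. So these values also satisfy (A.1) at time $t+1$, for all large $t$. Thus

$$\phi_j(w_t+\beta v_t)\lesssim\epsilon_t:=(M_t/\eta_t)^{1/\gamma},\qquad j\in J.$$

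Now $w_t+\beta v_t=\beta w_t+(1-\beta)x_t$, so $\phi_j(x_t)\lesssim\epsilon_t$ whenever $j\in J$ and $\phi_j(w_t)>0$. Writing $l_t=\eta_t\|g_t\|$, we get

$$\|P(x_{t+1}-w_\infty)\|^2-\|P(x_t-w_\infty)\|^2\ge l_t^2-Cl_t\epsilon_t\ge\tfrac12l_t^2-C'\epsilon_t^2.$$

Sum from $t$ to infinity and use $M_{s+1}\le\beta M_s$. This gives $l_t\lesssim\epsilon_t$. Since $M_t=O(\beta^t)$ and $\gamma<1$, it follows that $\sum_tl_t/M_t<\infty$.

However, $\beta^{-t}M_t$ is positive, tends to zero, and has successive ratios $1-l_t/M_t$. This forces $\sum_tl_t/M_t=\infty$, a contradiction.

**Claim 2.** Let $\phi(w)$ be the maximum of $1-\langle z,w\rangle$ over the ball. It is convex and negative somewhere, and $S=\{\phi\le0\}$. So $\phi\asymp D$ on bounded sets outside $S$.

The samples with non-zero gradient form a cap of height comparable to $\phi(w)$, so $\pi\asymp D^{(d+1)/2}$. Contract this cap by the factor $1/2$ toward a maximizing point. The image has $2^{-d}$ times its volume, and $1-\langle z,w\rangle\ge\phi(w)/2$ on it. This proves (2.1), and (3.2) gives Assumption 2.2 with the stated $m$.

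It remains to show that $w_\infty\notin\partial S$ almost surely on $\mathcal E$. On that event $\sum_t\pi(w_t)<\infty$, so only finitely many gradients are non-zero. At least one is non-zero, since $x_1\notin S$. Hence $w_\infty=x_{t+1}$ for some $t$ with $g_t\ne0$.

On $\{\langle z,w\rangle<1\}$, the map $z\mapsto(1-\langle z,w\rangle)^\gamma z$ has Jacobian

$$(1-\langle z,w\rangle)^{\gamma d-1}\big(1-(1+\gamma)\langle z,w\rangle\big),$$

which is non-zero almost everywhere. Since $\partial S$ is null, $\mathbb P(g_t\ne0,\ x_{t+1}\in\partial S)=0$ for every $t$. ∎

## Appendix B. Some Facts Used in Proofs

**Fact B.1.** If $\nabla f$ is $\gamma$-Hölder with constant $L$, integration along a segment gives

$$f(y)\le f(w)+\langle\nabla f(w),y-w\rangle+\frac L{1+\gamma}\|y-w\|^{1+\gamma}.$$

Minimizing the right side over $y$ gives $\frac\gamma{1+\gamma}L^{-1/\gamma}\|\nabla f(w)\|^{1+1/\gamma}\le f(w)-\inf f$.

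**Fact B.2** (Robbins–Siegmund [13]). Let $V_t,a_t,b_t,c_t$ be non-negative and adapted, with $\mathbb E_tV_{t+1}\le(1+a_t)V_t+b_t-c_t$. Almost surely on $\{\sum_t(a_t+b_t)<\infty\}$, $V_t$ has a finite limit and $\sum_tc_t<\infty$. In particular, $V_t$ is almost surely bounded on $\{\sum_t(\mathbb E_tV_{t+1}-V_t)_+<\infty\}$.

**Fact B.3** (see [1, Chapter 4]). The following hold almost surely, for events determined by $(Z_t)$.

1. For every event $A$, $\mathbb P_t(A)\to\mathbf 1_A$.
2. Events $A_t\in\mathcal F_{t+1}$ occur infinitely often if and only if $\sum_t\mathbb P_t(A_t)=\infty$.
3. Arbitrary events $A_t$ occur infinitely often on $\{\limsup_t\mathbb P_t(A_t)>0\}$. This follows by applying (1) to $\bigcup_{s\ge n}A_s$ for each $n$.
4. If $\zeta_t$ is $\mathcal F_{t+1}$-measurable, then $\sum_t\zeta_t^2$ and $\sum_t(\zeta_t-\mathbb E_t\zeta_t)$ converge on $\{\sum_t\mathbb E_t\zeta_t^2<\infty\}$.
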